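# One Fixed Predictive Controller Generates Every Scalar Continuous Piecewise Affine Function on a Polytope, up to a Gain

Claude

*Autonomous unpublished manuscript*

***Abstract*— The first input of a linear model predictive controller is a continuous piecewise affine function of the state and the previewed reference. Known converses build a new optimization problem for each function. We prove a converse in which the plant, the weights and the constraint $|u_t|\le1$ are fixed in advance. For every controllable single-input plant with invertible state matrix, there are constant weights on the tracking error, the input and the input increment with the following property. Every real-valued continuous piecewise affine function on a polytope, in any number of variables, is exactly a constant gain times the first optimal input, for a reference that is affine in those variables. Only the reference, its length and the gain depend on the function. For the scalar integrator this holds for a dense set of increment weights. We also show that the gain cannot be omitted when the plant is asymptotically stable.**

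## I. Introduction

The basic tracking problem of model predictive control (MPC) for a plant with one bounded input is

$$\min_{x,u}\ \sum_{t=0}^{\infty}\ \|x_{t+1}-r_{t+1}\|_Q^2+Ru_t^2+\rho\,(u_t-u_{t-1})^2 \tag{1a}$$

$$\text{s.t.}\quad x_{t+1}=Ax_t+bu_t,\qquad |u_t|\le\bar u,\qquad t\ge0. \tag{1b}$$

The state $x_0\in\mathbb R^n$ and the previous input $u_{-1}$ are given, and the reference $r_t$ vanishes for $t>N$. We call $Q\succ0$, $R\ge0$, $\rho>0$ the *tuning*. If the bounds are imposed only for $t<N$, then (1) is the usual horizon-$N$ problem with the Riccati terminal cost. Its first optimal input $u_0^*$ is a continuous piecewise affine (PWA) function of the data [1].

Inverse parametric optimization asks whether such control laws have any further structure. Hempel, Goulart and Lygeros [2] showed that every continuous PWA function is a linear image of the solution of a parametric linear program (PLP). This is a PWA counterpart of the theorem of Baes, Diehl and Necoara on convex programs [3], and it was extended to differences of convex functions in [4]. The convex lifting method of Nguyen et al. needs only one auxiliary variable, and reproduces any continuous PWA law by an MPC problem of horizon at most two [5], [6].

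In the PWA constructions the function is written into the constraints, which bear no relation to the limits of an actuator. They therefore do not show whether a given controller with a plain input bound is any simpler than a general PWA function. Other work keeps the plant and adapts the cost to the desired law. This includes Kalman's inverse problem [7], controller matching for linear laws [8], and the modified costs of [9]. To our knowledge, no earlier exact converse keeps the plant, the weights and the constraints fixed.

This paper gives such a converse. One instance of it concerns the problem

$$\min\ \sum_{t\ge0}(x_{t+1}-r_{t+1})^2+\tfrac12(u_t-u_{t-1})^2\quad\text{s.t.}\quad x_{t+1}=x_t+u_t,\quad |u_t|\le1, \tag{2}$$

with scalar state and $x_0=u_{-1}=0$. For every continuous PWA function $f:\Omega\to\mathbb R$ on a polytope $\Omega\subset\mathbb R^m$, there are a finitely supported reference $r(p)$, affine in $p$, and a number $T>0$ such that

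$$f(p)=T\,u_0^*(r(p))\qquad\text{for all }p\in\Omega. \tag{3}$$

Thus the explicit law of one saturated integrator contains all of these functions, for all $m$, as scaled affine sections.

As in [2], we begin by splitting $f$ into a convex and a concave part [10]. Each part is computed by a group of equally spaced instants at which the input may saturate. For this we use the concave majorant of isotonic regression [11] and Doob's change of time for Gauss–Markov covariances [12]. The difficulty is that both groups must influence $u_0^*$ without influencing each other, although they act through the same plant. We show that exact decoupling occurs when the unconstrained closed-loop poles have a common power.

*Notation:* A polytope is a bounded convex polyhedron with nonempty interior. PWA functions have finitely many pieces. A sequence $(u_t)_{t\ge0}$ is identified with the series $u(z)=\sum_t u_tz^t$, and $\delta_t$ is the unit sequence at time $t$. We write $a^+=\max\{a,0\}$, and $0\le a\perp c\ge0$ means $a\ge0$, $c\ge0$, $ac=0$. Throughout, $(A,b)$ is controllable and $A$ is invertible.

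## II. Inverse Optimization with a Fixed Controller

*Definition 1 (Universal tuning):* A tuning is *universal* for the plant $(A,b)$ if the following holds. Let $f:\Omega\to\mathbb R$ be continuous and PWA on a polytope of any dimension, and let $(x_0,u_{-1})$ be any affine function of $p\in\Omega$. Then there is an $N$ such that, for every sufficiently large $\bar u$, some affine map $p\mapsto(r_1,\dots,r_N)$ gives (1) a unique solution with

$$u_0^*=f(p)\qquad\text{for all }p\in\Omega.$$

Problem (1) is positively homogeneous in $(x_0,u_{-1},r,\bar u)$. Dividing the data by $T=\bar u$ therefore gives the form (3), with the fixed bound $|u_t|\le1$.

By [2, Lemmas 2 and 4], every such $f$ can be written as

$$f=\max_{1\le i\le M}\ell_i-\max_{1\le j\le M'}\ell'_j \tag{4}$$

with affine $\ell_i,\ell'_j$. The PLP of [2] has one inequality for each of these $M+M'$ functions.

*Theorem 1 (Universality of a fixed controller):*

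(a) Every controllable single-input plant with invertible $A$ has a universal tuning.

(b) Let $n=1$, $A=a\in(0,1]$ and $R=0$. For every $\omega\in(0,\pi/2)$ that is a rational multiple of $\pi$, the tuning with

$$\rho=\frac{4aQb^2\cos^2\omega}{\big((1+a)^2-4a\cos^2\omega\big)^2} \tag{5}$$

is universal. These values are dense in $\big(0,\,4aQb^2/(1-a)^4\big)$, which for $a=1$ is $(0,\infty)$.

In both cases one can take $N=k(M+M'+2)$, where the integer $k$ depends only on the plant and the tuning.

For $a=b=Q=1$, the angles $\pi/3$, $\pi/4$ and $\pi/6$ give $\rho=1/9$, $1/2$ and $3$. The theorem is proved in Section II-D, after four lemmas.

### A. Optimality Conditions

A *trajectory* $w=(x,u)$ is a solution of the plant equation together with a value $u_{-1}$. It starts *at rest* if $x_0=0$ and $u_{-1}=0$. Since $Q\succ0$ and $b\neq0$, its cost is finite exactly when it is square summable. Let $\mathcal W$ be the space of square summable trajectories starting at rest. Let $\langle\cdot,\cdot\rangle$ be the inner product on $\mathcal W$ whose quadratic form is (1a) with $r=0$.

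Define the polynomials

$$\alpha(z)=\det(I-zA),\qquad \psi(z)=\alpha(z)(I-zA)^{-1}b .$$

The degree of $\alpha$ is $n$. For $i<n$, the coefficient of $z^i$ in $\psi$ is $A^ib$ plus a combination of $b,\dots,A^{i-1}b$. By controllability, $\psi(z)=W(1,z,\dots,z^{n-1})^\top$ with $W$ invertible.

A trajectory starting at rest satisfies $u=\alpha y$ and $\sum_t x_{t+1}z^t=\psi y$, where $y:=u/\alpha$. It lies in $\mathcal W$ exactly when $y$ is square summable. By Parseval's identity, $\langle w,w\rangle$ is the mean of $\Pi|y|^2$ over the unit circle, where

$$\Pi(z)=\psi(1/z)^\top Q\psi(z)+\big(R+\rho(2-z-1/z)\big)\,\alpha(z)\alpha(1/z). \tag{6}$$

This Laurent polynomial is positive on the circle and has degree exactly $n+1$. The Fejér–Riesz theorem gives a unique factorization

$$\Pi(z)=\kappa\,\chi(z)\chi(1/z),\qquad \chi(z)=\prod_{j=0}^{n}(1-\zeta_jz),$$

with $\kappa>0$, $\chi$ real and $0<|\zeta_j|<1$. We call the $\zeta_j$ the *poles*, as they are the closed-loop poles of the unconstrained regulator.

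Put $g=\alpha/\chi$ and $e=\chi y$. Then $w\mapsto e$ is a bijection from $\mathcal W$ to the square summable sequences, and

$$\langle w,w'\rangle=\kappa\,e^\top e',\qquad u=Ge,$$

where $G$ is the lower triangular Toeplitz operator with entries $g_{i-j}$. The symmetric operator $K=GG^\top$ has entries

$$K_{ij}=\sum_{t=0}^{i}g_t\,g_{t+j-i}\qquad(0\le i\le j). \tag{7}$$

Its columns decay exponentially. Its finite principal submatrices are positive definite because $g_0=1$.

*Lemma 2 (Sufficient condition for optimality):* Let $w^\circ=(x^\circ,u^\circ)$ be a finitely supported trajectory, not necessarily within the bounds. Define

$$\begin{aligned}q_t&=Ru_t^\circ+\rho(2u_t^\circ-u^\circ_{t-1}-u^\circ_{t+1}),&&t\ge0,\\ r_t&=x_t^\circ+Q^{-1}(q_{t-1}I-q_tA^\top)\,b/\|b\|^2,&&t\ge1.\end{aligned} \tag{8}$$

Suppose that $\mu$ is finitely supported and that $u=u^\circ+K\mu$ satisfies

$$|u_t|\le\bar u,\qquad \mu_tu_t=-|\mu_t|\,\bar u\qquad(t\ge0). \tag{9}$$

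Then $u$ is the unique optimal input of (1) for the reference (8) and the initial data of $w^\circ$.

*Proof:* Let $J$ denote the cost and take $w'\in\mathcal W$. Half the derivative of $J$ at $w^\circ$ in the direction $w'$ is

$$\sum_{t\ge1}(x_t^\circ-r_t)^\top Qx'_t+\sum_{t\ge0}q_tu_t'.$$

Substituting $u'_t=b^\top(x'_{t+1}-Ax'_t)/\|b\|^2$ and (8) shows that this is zero.

Let $w^\mu\in\mathcal W$ correspond to $e=G^\top\mu$. Its input is $K\mu$, and $\langle w^\mu,w'\rangle=\kappa\mu^\top u'$. For $w=w^\circ+w^\mu$ we obtain

$$J(w+w')-J(w)=2\kappa\,\mu^\top u'+\langle w',w'\rangle.$$

Every competitor with finite cost has the form $w+w'$. If it is feasible, then $\mu_tu'_t=\mu_t(u_t+u_t')+|\mu_t|\bar u\ge0$. The difference is thus positive unless $w'=0$. ∎

The lemma allows us to prescribe finitely many entries of $u^\circ$ as affine functions of $p$. All nonlinear dependence on $p$ must come from $K\mu$.

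### B. Resonant Tunings

*Definition 2 (Resonant tuning):* A tuning is *resonant* if

- (R1) the poles are distinct, and $\zeta_0^k=\dots=\zeta_n^k=:\lambda$ for some integer $k\ge1$;
- (R2) no pole is an eigenvalue of $A$;
- (R3) the numbers $\zeta_jg(\zeta_j)$ are not all equal.

The poles are closed under conjugation, so $\lambda$ is real and $0<|\lambda|<1$. Replacing $k$ by a multiple, we assume $k>2n$.

*Lemma 3 (Exact decoupling):* Let the tuning be resonant and let $M\ge1$. Put $t_i=ik-1$ for $1\le i\le M$, and define

$$s=t_M,\qquad \tilde K_{ij}=K_{ij}-K_{is}K_{sj}/K_{ss}.$$

Then:

1. $K_{i,j+k}=\lambda K_{ij}$ for $j\ge i$, and $\tilde K_{i,j+k}=\lambda\tilde K_{ij}$ for $j\ge\max\{i,s\}$.
2. $\tilde K_{t_i,j}=0$ for $1\le i\le M$ and all $j\ge s$.
3. $K_{0,t_1}\ne0$, and $\tilde K_{0,s+d}\neq0$ for some $0<d<k$.

*Proof:* Since $\deg\alpha<\deg\chi$ and the poles are distinct, $g(z)=\sum_j c_j/(1-\zeta_jz)$. All $c_j$ are nonzero by (R2). Hence

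$$g_t=\sum_jc_j\zeta_j^t,\qquad g_{t+k}=\lambda g_t\qquad\text{for all }t\ge0. \tag{10}$$

Claim 1 follows from (7) and (10).

For $d\ge0$ let

$$\Gamma_d=\sum_{t\ge0}g_tg_{t+d}=\sum_jc_j\,g(\zeta_j)\,\zeta_j^d .$$

Then $\Gamma_0>0$ and $\Gamma_{d+k}=\lambda\Gamma_d$. The terms with $t\ge ik$ contribute $\lambda^{2i}\Gamma_d$ to the first sum. Therefore, for $j\ge s$,

$$K_{t_i,j}=(1-\lambda^{2i})\,\Gamma_{j-t_i}=(1-\lambda^{2i})\,\lambda^{M-i}\,\Gamma_{j-s}.$$

It follows that $K_{t_i,j}=K_{t_i,s}\Gamma_{j-s}/\Gamma_0$. Taking $i=M$ gives $K_{sj}/K_{ss}=\Gamma_{j-s}/\Gamma_0$, and claim 2 follows.

Next,

$$K_{0,t_1}=g_{k-1}=\lambda\sum_jc_j/\zeta_j=-\lambda\lim_{z\to\infty}zg(z).$$

This is nonzero because $\deg\chi=\deg\alpha+1$. Thus $g_s=\lambda^{M-1}g_{k-1}\ne0$ as well. Finally,

$$\tilde K_{0,s+d}=g_{s+d}-\frac{g_s\Gamma_d}{\Gamma_0}=\sum_jc_j\Big(\lambda^M-\frac{g_s}{\Gamma_0}\,\zeta_jg(\zeta_j)\Big)\zeta_j^{d-1}. \tag{11}$$

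By (R3), some coefficient in this sum is nonzero. Distinct geometric sequences are linearly independent, so (11) is nonzero for some $d\ge0$. By claim 1 we may reduce $d$ modulo $k$, and then $d\ne0$ because $\tilde K_{0s}=0$. ∎

The kernel $\tilde K$ describes the response of the inputs when $u_s$ is held fixed. Holding this one input shields the instants $t_1,\dots,t_M$ from everything that comes later, but it does not shield $u_0$.

### C. Multipliers for Convex and Non-Convex Functions

The next lemma computes a single maximum. It is a form of the classical majorant construction [11].

*Lemma 4 (Multipliers for a maximum):* Let $0<\tau_1<\dots<\tau_M$, and let $\ell_1,\dots,\ell_M$ be real numbers with $\ell_M=0$. There are $\nu_1,\dots,\nu_M$ such that, with $U_i=\sum_j\min\{\tau_i,\tau_j\}\,\nu_j$,

$$\sum_j\nu_j=\max_j\ell_j,\qquad U_M=0,\qquad 0\le\nu_i\perp U_i-\tau_i\ell_i\ge0\quad(i<M).$$

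For fixed $\tau$, the vector $\nu$ stays bounded when $\ell$ does.

*Proof:* Let the graph of $U:[0,\tau_M]\to\mathbb R$ be the upper boundary of the convex hull of $(0,0)$ and the points $(\tau_i,\tau_i\ell_i)$. Then $U$ is concave, vanishes at both ends, and has kinks only at given points that it touches.

With $\tau_0=0$, let $m_i$ be the slope of $U$ on $[\tau_{i-1},\tau_i]$. Put $m_{M+1}=0$ and $\nu_i=m_i-m_{i+1}$. Then $U(\tau)=\sum_j\min\{\tau,\tau_j\}\nu_j$, so $U_i=U(\tau_i)$. This proves $U_M=0$ and the complementarity conditions.

The sum of the $\nu_j$ is $m_1$. Concavity gives $m_1\ge U(\tau_j)/\tau_j\ge\ell_j$ for all $j$. On the other hand $0\le U(\tau)\le\tau\max_j\ell_j$. This gives $m_1=\max_j\ell_j$ and also bounds all slopes. ∎

*Lemma 5 (Multipliers for a continuous PWA function):* Let the tuning be resonant and let $f$ be given by (4). There exist

- a set $S\subseteq\{k-1,\dots,k(M+M'+1)-2\}$ whose elements are at least $k$ apart,
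- signs $\sigma_t\in\{\pm1\}$ for $t\in S$ and affine functions $h_t$ for $t\in S\cup\{0\}$,
- a bounded function $\mu$ from $\Omega$ to the sequences supported on $S$,

such that everywhere on $\Omega$

$$(K\mu)_0+h_0=f,\qquad 0\le\sigma_t\mu_t\perp\sigma_t\big((K\mu)_t+h_t\big)\ge0\quad(t\in S). \tag{12}$$

*Proof:* Subtract the last affine function from each maximum in (4). This gives $f=h_0+\gamma-\eta$ with $h_0$ affine, $\gamma=\max_i\ell_i$, $\eta=\max_j\ell_j'$ and $\ell_M=\ell'_{M'}=0$.

Take $t_i$, $s$ and $d$ from Lemma 3, and put $t'_j=s+d+jk$ for $1\le j\le M'$. Let $S$ consist of all $t_i$ and $t_j'$. Define

$$\tau_i=\lambda^{-2i}K_{t_i,t_i},\qquad\tau'_j=\lambda^{-2j}\tilde K_{t_j',t_j'},\qquad\beta=K_{0,t_1}/\lambda,\qquad\beta'=\tilde K_{0,s+d}.$$

By Lemma 3, $\beta$ and $\beta'$ are nonzero and

$$\begin{aligned}K_{t_i,t_j}&=\lambda^{i+j}\tau_{\min\{i,j\}},&K_{0,t_i}&=\lambda^i\beta,\\ \tilde K_{t'_i,t'_j}&=\lambda^{i+j}\tau'_{\min\{i,j\}},&\tilde K_{0,t'_j}&=\lambda^j\beta'.\end{aligned} \tag{13}$$

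Both matrices on the left are positive definite, the second being a Schur complement. Hence so are $[\tau_{\min\{i,j\}}]$ and $[\tau'_{\min\{i,j\}}]$. Testing them on the first unit vector and on differences of consecutive unit vectors shows that $\tau$ and $\tau'$ are positive and strictly increasing.

For each $p$, apply Lemma 4 to $(\tau,\ell(p))$ and to $(\tau',\ell'(p))$, obtaining $(\nu,U)$ and $(\nu',U')$. Define

$$\mu^\gamma=\frac1\beta\sum_i\lambda^{-i}\nu_i\,\delta_{t_i},\qquad \tilde\mu=-\frac1{\beta'}\sum_j\lambda^{-j}\nu'_j\,\delta_{t'_j},\qquad \mu^\eta=\tilde\mu-\frac{(K\tilde\mu)_s}{K_{ss}}\,\delta_s .$$

Then $K\mu^\eta=\tilde K\tilde\mu$, and the two responses take the following values.

| time | $0$ | $t_i$ | $t_j'$ |
|---|---|---|---|
| $K\mu^\gamma$ | $\gamma$ | $\lambda^iU_i/\beta$ | $0$ |
| $K\mu^\eta$ | $-\eta$ | $0$ | $-\lambda^jU_j'/\beta'$ |

The four nonzero entries follow from (13). The zero in the second row is claim 2 of Lemma 3. The same claim gives $(K\mu^\gamma)_t=(K\mu^\gamma)_sK_{st}/K_{ss}$ for $t\ge s$. This vanishes because $U_M=0$, which proves the zero in the first row.

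Put $\mu=\mu^\gamma+\mu^\eta$ and

$$\begin{aligned}h_{t_i}&=-\lambda^i\tau_i\ell_i/\beta,&\sigma_{t_i}&=\operatorname{sign}(\lambda^i/\beta),\\ h_{t'_j}&=\lambda^j\tau'_j\ell'_j/\beta',&\sigma_{t_j'}&=-\operatorname{sign}(\lambda^j/\beta').\end{aligned}$$

By Lemma 4, (12) holds except possibly at the end points $t_M$ and $t'_{M'}$. At these two instants $(K\mu)_t+h_t$ vanishes identically, so only the sign of $\mu_t$ can be wrong.

Since $\mu$ is bounded on $\Omega$, adding constants to these two multipliers gives them any signs we wish. This changes $K\mu$ by a sequence independent of $p$, which we subtract from the $h_t$, including $h_0$. ∎

### D. Proof of Theorem 1

*Step 1: Every resonant tuning is universal.* Take $S$, $\sigma$, $h$ and $\mu$ from Lemma 5. Define a trajectory $w^{\rm a}(p)$ from the prescribed initial data as follows. Apply $h_t(p)$ at the times $t\in S\cup\{0\}$ and zero at the other times up to $\max S$. Then steer the state to the origin in $n$ steps, by inputs that are linear in the state. This trajectory is finitely supported and affine in $p$.

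Put $v=u^{\rm a}+K\mu$. There is a constant $V$, independent of $\bar u$, with $|v_t(p)|\le V$ for all $t\ge0$ and $p\in\Omega$.

We must now move the inputs in $S$ to the bounds while keeping the others feasible, even if the plant is unstable. For $t\in S$ consider the pulse

$$\phi^t(z)=z^t\,\alpha(z)\alpha(1/z)\Big/\sum_i\alpha_i^2 .$$

It is a polynomial multiple of $\alpha$, so it is the input of a finitely supported trajectory starting at rest. It is supported in $[t-n,t+n]$ and equals $1$ at time $t$. By the strict Cauchy–Schwarz inequality, its other entries have modulus at most some $\vartheta<1$ depending only on $\alpha$. Since $k>2n$, these pulses have disjoint supports, none of which contains $0$.

Let $w^\circ$ have the prescribed initial data and the input $u^\circ=u^{\rm a}-\bar u\sum_{t\in S}\sigma_t\phi^t$. Then

$$u=u^\circ+K\mu=v-\bar u\sum_{t\in S}\sigma_t\phi^t .$$

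We verify (9) for every $\bar u>V/(1-\vartheta)$.

- If $t\notin S$, then $\mu_t=0$ and $|u_t|\le V+\vartheta\bar u<\bar u$.
- If $t\in S$, then $\sigma_tu_t=\sigma_tv_t-\bar u\in[-\bar u,0]$ by (12). If also $\mu_t\ne0$, then $v_t=0$ and $\operatorname{sign}\mu_t=\sigma_t$, so $\mu_tu_t=-|\mu_t|\bar u$.

By Lemma 2, $u$ is the unique optimal input, and $u_0=v_0=f(p)$. The reference (8) is affine in $p$. It vanishes for $t>\max S+n+2$, and hence for $t>k(M+M'+2)$.

*Step 2: The tunings in (b) are resonant.* Put $c=(1+a)^2/(2a)\ge2$. Define $\epsilon\in(0,1)$ by $(\epsilon+1/\epsilon)\cos\omega=c$, and let $\zeta=\epsilon e^{\mathrm i\omega}$. In the variable $\xi=z+1/z$, formula (6) reads

$$\Pi=Qb^2+\rho a\big((\xi-c)^2-(c-2)^2\big).$$

At $z=\zeta$ we have $\operatorname{Re}\xi=c$ and $(\operatorname{Im}\xi)^2=(c^2/\cos^2\omega-4)\sin^2\omega$. Therefore

$$\Pi(\zeta)=Qb^2-\rho a\,(c/\cos\omega-2\cos\omega)^2,$$

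which is zero by (5). The poles are thus $\zeta$ and $\bar\zeta$.

Condition (R1) holds because $\omega/\pi$ is rational, and (R2) holds because the poles are not real. For (R3) it suffices that

$$\zeta g(\zeta)=\frac{\zeta-a\zeta^2}{(1-\zeta^2)(1-\epsilon^2)}$$

is not real. This follows from

$$\operatorname{Im}\big[(\zeta-a\zeta^2)(1-\bar\zeta^2)\big]=\epsilon\sin\omega\,(1+\epsilon^2-2a\epsilon\cos\omega)>0 .$$

The right-hand side of (5) maps $(0,\pi/2)$ continuously and monotonically onto the stated interval, which gives the density claim.

*Step 3: Every plant in (a) has a resonant tuning.* As in Kalman's inverse problem [7], we choose the poles first and then solve (6) for the weights.

Choose distinct roots of unity $\omega_0,\dots,\omega_n$, closed under conjugation, as follows. If $\det A>0$, let all of them have real part above $1/2$. If $\det A<0$, let $\omega_0=-1$ and let the others have real part above $1/2$. Then

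$$P:=\frac{\prod_j\omega_j}{\det A}>0.$$

Moreover $\Sigma:=\sum_j\omega_j>0$, unless $n=1$ and $A<0$.

For small $\epsilon>0$ put $\zeta_j=\epsilon\omega_j$ and $\chi(z)=\prod_j(1-\zeta_jz)$. Consider

$$D(z)=\chi(z)\chi(1/z)-\big(R+\rho(2-z-1/z)\big)\,\alpha(z)\alpha(1/z).$$

The leading coefficient of $\alpha$ is $(-1)^n\det A\neq0$. Hence there are unique $\rho$ and $R$ for which the coefficients of $z^{n+1}$ and $z^n$ in $D$ vanish, and they satisfy

$$\rho=P\epsilon^{n+1},\qquad R=P\Sigma\,\epsilon^n+O(\epsilon^{n+1}).$$

So $\rho>0$, and $R>0$ for small $\epsilon$ when $\Sigma>0$. In the exceptional case $\chi=1-\epsilon^2z^2$, and direct comparison gives $R=\rho(1-|A|)^2/|A|\ge0$.

Now $D=\sum_{|i|<n}D_{|i|}z^i$, and $D\to1$ coefficientwise as $\epsilon\to0$. The $n\times n$ matrix $Y$ with entries $D_{|i-j|}/(n-|i-j|)$ tends to $I/n$. For small $\epsilon$, the matrix $Q=W^{-\top}YW^{-1}$ is therefore positive definite. It satisfies $\psi(1/z)^\top Q\psi(z)=D(z)$, so the tuning $(Q,R,\rho)$ has the poles $\zeta_j$.

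Condition (R1) holds by construction. For small $\epsilon$, (R2) holds because $A$ is invertible, and (R3) holds because $\zeta_jg(\zeta_j)/\epsilon\to\omega_j$. ∎

### E. The Role of the Input Bound

Definition 1 requires $\bar u$ to be large in a way that depends on $f$. For stable plants this cannot be avoided, even if the values of $f$ are far inside the bounds.

*Proposition 6 (The gain is necessary):* Let all eigenvalues of $A$ lie in the open unit disk, and fix any tuning and any $\bar u>0$. For every $\epsilon>0$ there is a continuous PWA function $f:[0,1]\to[-\epsilon,\epsilon]$ that does not equal $u_0^*$ for any $N$ and any data $(x_0,u_{-1},r)$ affine in $p$.

*Proof:* Up to a term independent of $u$, the cost is $u^\top Hu-2q(p)^\top u$ with $q$ affine. Here $H$ is the Toeplitz operator with symbol $\Pi/|\alpha|^2$. Its entries decay exponentially, and $H\succeq2cI$ for some $c>0$.

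We use the exponential weighting of Combes and Thomas [13]. For $\theta<1$ close to $1$, the operator with entries $\theta^{i-j}H_{ij}$ is within $c$ of $H$ in norm. Its quadratic form at $(\theta^te_t)_t$ gives

$$c\,e_0^2\le\sum_t\theta^{2t}e_t(He)_t$$

for every square summable $e$.

Let $u^L$ be the minimizer under the additional constraints $u_t=0$ for $t\ge L$, and put $e=u^*-u^L$. For $t<L$, adding the two optimality conditions in coordinate $t$ gives $e_t(He)_t\le0$. For all $t$ we have $e_t(He)_t\le C$, where $C$ depends only on $H$ and $\bar u$. Thus $c\,e_0^2\le C\theta^{2L}/(1-\theta^2)$. We can therefore fix $L$, independently of the data, so that $|u_0^*-u_0^L|<\epsilon$.

The function $u_0^L(p)$ is affine on each of at most $3^L$ intervals covering $[0,1]$, one for each pattern of active bounds. Let $f$ alternate between $\epsilon$ and $-\epsilon$ at $2\cdot3^L+1$ points. Three consecutive points lie in one interval. If $u_0^*=f$, an affine function would have strictly alternating signs at these points, which is impossible. ∎

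For the tunings of Theorem 1(b), the obstruction disappears when one of the two bounds is removed.

*Proposition 7 (No gain for a one-sided bound):* Take a plant and tuning from Theorem 1(b). Replace the input constraint by $u_t\le\bar u$, with any fixed $\bar u>0$, and let the initial data be affine in $p$. Then every continuous PWA function $f\le\bar u$ on a polytope equals $u_0^*$ for some finitely supported reference that is affine in $p$.

*Proof:* Lemma 2 holds with the same proof if (9) is replaced by $0\le-\mu_t\perp\bar u-u_t\ge0$. We first arrange that all signs in Lemma 5 are $-1$.

Double $k$ if necessary, so that $\lambda>0$. The poles are not real, so (11) gives $\sum_{d=0}^{k-1}|\zeta|^{-d}\tilde K_{0,s+d}=0$. Hence $d$ can be chosen to give $\beta'$ either sign. If $\beta<0$, choose $\beta'>0$. If $\beta>0$, choose $\beta'<0$, apply Lemma 5 to $-f$, and negate $\mu$, $h$ and $\sigma$. In both cases the signs at the two end points are at our disposal.

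Choose $N_1>\max S$ such that $|(K\mu)_t|\le\bar u/2$ on $\Omega$ for $t\ge N_1$. Put $u_0^\circ=h_0$ and $u^\circ_t=\bar u+h_t$ for $t\in S$. At the other times $t<N_1$ put $u_t^\circ=-\sup_\Omega|(K\mu)_t|$. Finally, the inputs

$$u^\circ_{N_1+j}=-a^{j+1}x^\circ_{N_1}/(bL),\qquad0\le j<L,$$

steer the state to zero, and have modulus at most $\bar u/2$ for large $L$. The input $u^\circ+K\mu$ satisfies the optimality condition, and its first entry is $f(p)$. ∎

### F. Application to Control Systems

The multipliers in Step 1 vanish for $t\ge N$. The proof of Lemma 2 then shows that Theorem 1 also holds for horizon-$N$ MPC with the Riccati terminal cost. Together with [1], this gives an exact description for resonant tunings. As $N$ varies, the scaled affine sections of the MPC law over a polytope are precisely the real-valued continuous PWA functions on it.

The parameter may include the state of the plant itself. Let $u=f(x)$ be a continuous PWA feedback that keeps a polytope invariant, and take $p=(x_0,u_{-1})$. For a resonant tuning and sufficiently large $\bar u$, the receding horizon controller reproduces $x^+=Ax+bf(x)$ exactly. Its reference is recomputed at each sample by one affine map of the state and the previous input. No input or constraint is added.

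Functions with several components are obtained from independent copies of (2). In particular, a continuous PWA system $\xi^+=F(\xi,v)$ on a polytope can be written as

$$\xi_i^+=T_i\,u_0^*\big(r^i(\xi,v)\big)$$

with affine maps $r^i$. This is an inverse optimization model in the sense of [2], [4]. Its lower-level problems are strictly convex and box constrained, so their solutions and multipliers are unique. Their Hessians depend on the system only through the horizon.

## III. Numerical Example

We generate the non-convex function $f(p)=p_1^+-p_2^+$ on $[-1,1]^2$ with the plant and weights of (2). Here $k=4$ and the poles are $(\sqrt2-1)e^{\pm\mathrm i\pi/4}$. For so small an example, the three instants $3$, $7$ and $8$ suffice.

With $x_0=x_{-1}=0$ and a positive rescaling of $\mu$, stationarity reads

$$(\mathcal Lx)_t:=x_{t+2}-4x_{t+1}+8x_t-4x_{t-1}+x_{t-2}=2r_t+\mu_{t-1}-\mu_t,\qquad t\ge1.$$

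Two solutions for $r=0$, listed from $t=1$, are

$$\begin{aligned}x^{\rm I}&=(1,3,4,-4,-3,-1,0,0,\dots),\\ x^{\rm II}&=(1,5,12,12,-29,-169,-408,-408,\ 746-169\sqrt2,\ \dots).\end{aligned}$$

The second continues by $x_{t+2}=(2-\sqrt2)x_{t+1}-(3-2\sqrt2)x_t$ for $t\ge8$. With $\upsilon=1154-169\sqrt2\approx915$, their relevant inputs and all their nonzero multipliers are as follows.

| | $u_0$ | $u_3$ | $u_7$ | $u_8$ | $\mu_3$ | $\mu_7$ | $\mu_8$ |
|---|---|---|---|---|---|---|---|
| I | $1$ | $-8$ | $0$ | $0$ | $-34$ | $-1$ | $0$ |
| II | $1$ | $0$ | $0$ | $\upsilon$ | $0$ | $239+169\sqrt2$ | $1970+1393\sqrt2$ |

The zeros display Lemma 3. Both solutions reach $u_0$, while the first is invisible at time $8$ and the second is invisible at time $3$.

Let $u^\circ$ have the nonzero entries

$$\begin{aligned}u_3^\circ&=\bar u+8p_1,&u_2^\circ&=u_4^\circ=-u_3^\circ/2,\\ u_7^\circ&=\bar u,&u_5^\circ&=u_6^\circ=-u_7^\circ/2,\\ u_8^\circ&=\bar u+\upsilon p_2,&u_9^\circ&=u_{10}^\circ=-u_8^\circ/2.\end{aligned}$$

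Take $r=\frac12\mathcal Lx^\circ$, which is affine in $p$ and vanishes for $t>12$. The trajectory $x=x^\circ+p_1^+x^{\rm I}-p_2^+x^{\rm II}$ has

$$u_3=\bar u+8\min\{p_1,0\},\qquad u_7=\bar u,\qquad u_8=\bar u+\upsilon\min\{p_2,0\}.$$

Its multipliers are nonpositive and vanish whenever the corresponding input is below $\bar u$. For $\bar u=2000$ all inputs are feasible. The trajectory is therefore optimal, and $u_0^*=p_1^+-p_2^+$.

## IV. Conclusion and Outlook

The converse of explicit MPC does not require an optimization problem tailored to the function. Any controllable single-input plant with invertible state matrix has one tuning whose first optimal input generates, up to a gain, every real-valued continuous PWA function on a polytope. The preview length is linear in the number of constraints of the PLP in [2]. For the scalar integrator, such tunings are dense among the increment weights.

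The result describes what these controllers can represent and is not meant as a numerical method. The construction contains factors that grow exponentially with $M+M'$, and it relies on exact resonance. We do not know whether non-resonant tunings, or tunings without an increment penalty, can be universal. The smallest possible gain and the case of coupled multi-input plants also remain open.
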